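# SHARP STEPSIZE CONDITIONS FOR THE COMPACT LAW OF THE ITERATED LOGARITHM OF AVERAGED STOCHASTIC APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average of an almost surely convergent stochastic approximation algorithm with a stable Jacobian matrix, martingale difference noise, and regularly varying stepsizes such that $n\gamma_n\to\infty$. For each modulus of differentiability in a wide class, we find the necessary and sufficient stepsize condition for the compact law of the iterated logarithm to hold for all mean fields with that modulus. In particular, the law holds for all mean fields that are merely differentiable at their zero if and only if $n\gamma_n=O(\ln\ln n)$. For moduli no smaller than the Lipschitz one, it suffices that the conditional covariances of the noise converge to a positive definite matrix and that its conditional tails be dominated by a square integrable variable. For twice continuously differentiable mean fields we also compute the translation of the limit ellipsoid at the critical stepsize, and the almost sure bias beyond it. The results extend a theorem of Mokkadem and Pelletier, and are applied to the Robbins–Monro and Kiefer–Wolfowitz algorithms.

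*2020 Mathematics Subject Classification:* 62L20, 60F15.

*Key words:* Stochastic approximation, averaging, compact law of the iterated logarithm, Poisson equation.

## 1. Introduction

The procedure of Robbins and Monro [20] locates a zero of a function from noisy evaluations. That of Kiefer and Wolfowitz [11] locates a maximum from noisy finite differences. Both are instances of the recursion

$$Z_n=Z_{n-1}+\gamma_n\left[h(Z_{n-1})+R_n+c_n^{-1}\varepsilon_n\right].\tag{1}$$

Here the mean field $h:\mathbb R^d\to\mathbb R^d$ vanishes at the target $z^*$, $(\varepsilon_n)$ is a martingale difference sequence with limiting conditional covariance $\Gamma$, and $(R_n)$ is a perturbation. In the first procedure $c_n=1$ and $R_n=0$. In the second, $c_n$ is the width of the finite differences and varies regularly with some index $-\tau$.

The best asymptotic covariance for (1) requires a gain depending on the unknown Jacobian matrix $H$ of $h$ at $z^*$. Ruppert [21] and Polyak (see [19]) showed that one may instead take $n\gamma_n\to\infty$ and average the iterates. The appropriate weights for the Kiefer–Wolfowitz procedure were found by Dippon and Renz [7]. Mokkadem and Pelletier [15] placed these averages in the common form

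$$Y_n=(1-\beta_n)Y_{n-1}+\beta_nZ_n.\tag{2}$$

Laws of the iterated logarithm for $(Z_n)$ go back to Gaposhkin and Krasulina [10], and the multivariate compact law is in [14]. Almost sure results for averages were obtained by Pechtl [17] and Pelletier [18]. The work closest to ours is that of Mokkadem and Pelletier [16]. Put

$$L_n=\ln\ln(n\vee16),\qquad \ell_n=\sqrt{\frac{2L_n}{nc_n^2}},\qquad s_n=\frac{\sqrt{\gamma_n}}{c_n}.$$

They proved that, when $n\beta_n\to1-2\tau$ and $R_n=o(\ell_n)$, the limit set of $(Y_n-z^*)/\ell_n$ is the ellipsoid $\{w:\ w^TH^T\Gamma^{-1}Hw\le1-2\tau\}$. They also treated larger perturbations. Their hypotheses include a bound $h(z)=H(z-z^*)+O(\|z-z^*\|^\eta)$ with $\eta>1$, stepsizes of index $-\alpha<-1/2$ such that

$$\frac{n\gamma_n}{\ln\sum_{k\le n}\gamma_k}\to\infty,\qquad nc_n^2s_n^{2\eta}\Big(\ln\sum_{k\le n}\gamma_k\Big)^\eta\to0,\tag{3}$$

and noise moments of some order $m>2/\alpha$. More recently, Xie, Jin, Liang and Zhang [23] obtained a strong Gaussian approximation with rates for the averaged Robbins–Monro algorithm. In the nonlinear case it yields the compact law for $\gamma_n=\gamma_1n^{-\alpha}$ with $1/\eta<\alpha<1-2/m$.

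Our purpose is to replace such sufficient conditions by exact ones. We assume throughout that $Z_n\to z^*$ almost surely, that $H$ is stable, and that the stepsizes vary regularly, with $n\gamma_n\to\infty$ and $s_n$ of negative index. We describe the results for $R_n=0$.

- Suppose that the linearization error of $h$ at distance $t$ from $z^*$ is $O(t\omega(t))$, for a modulus $\omega$ as defined in Section 2. The compact law holds for all such $h$ if and only if $s_n\omega(s_n)=o(\ell_n)$. For a power modulus this reads $nc_n^2s_n^{2\eta}=o(\ln\ln n)$.
- The compact law holds for all $h$ that are differentiable at $z^*$ if and only if $n\gamma_n=O(\ln\ln n)$. Thus $\gamma_n=\ln\ln n/n$ works without any knowledge of the smoothness of $h$. Every stepsize in this range is excluded by the first condition in (3).
- When $\omega(t)/t$ is nonincreasing, which covers the preceding item and all $\eta\le2$, no moment beyond the second is needed. It suffices that one square integrable variable dominate the conditional tails of the noise.
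- When $h$ is twice continuously differentiable and $s_n^2/\ell_n$ has a positive finite limit, the ellipsoid is translated by an explicit vector. When $s_n^2/\ell_n\to\infty$, the sequence $(Y_n-z^*)/s_n^2$ converges almost surely.

The second item has no counterpart for the central limit theorem. Averaging can lose its weak efficiency when the Jacobian matrix is not regular enough; see [24, Theorem 2] for tail averages. We include a short version of this fact for our stepsizes. It shows that an average can obey the optimal compact law while $\sqrt n(Y_n-z^*)$ tends to infinity in probability.

A bias of the order of the stepsize is familiar from results in mean or in distribution: see Dieuleveut, Durmus and Bach [6], Lauand and Meyn [13], and Belomestny, Naumov and Samsonov [3]. To our knowledge, its effect on the almost sure limit set and the two equivalences above have not been established before.

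The main step is to estimate the *average* of the linearization errors, instead of bounding each of them by the almost sure rate of $(Z_n)$. For this we use the Poisson equation of an Ornstein–Uhlenbeck process, a tool borrowed from Stein's method (Barbour [2]) and from the study of Euler schemes with decreasing steps (Lamberton and Pagès [12]). The gradient of its solution is small near $z^*$. The associated martingale is therefore negligible on the scale $\ell_n$, and no logarithm is lost.

Section 2 contains the assumptions and the results, Section 3 the applications, and Section 4 the proofs.

## 2. Assumptions and main results

The sequences $(R_n)$ and $(\varepsilon_n)$ are adapted to a filtration $(\mathcal F_n)$, $Z_0$ is $\mathcal F_0$-measurable, and $h$ is Borel. We write $\mathbb E_n$ for $\mathbb E(\,\cdot\,|\mathcal F_n)$. A matrix is *stable* if its eigenvalues have negative real parts. Following Galambos and Seneta [9], a positive nonrandom sequence $(u_n)$ is in $\mathcal{GS}(q)$ if $n(1-u_{n-1}/u_n)\to q$.

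A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,1]$, vanishing exactly at $0$, of one of two kinds.

- *First kind:* $\omega(t)/t$ is nonincreasing. We then put $\eta=2$.
- *Second kind:* $\omega(t)=(t\wedge1)^{\eta-1}$ with $\eta>2$.

Set $\varphi(t)=t\omega(t)$. In both cases

$$\omega(ut)\le u^{\eta-1}\omega(t),\qquad \varphi(ut)\le u^\eta\varphi(t)\qquad(u\ge1).\tag{4}$$

We make the following assumptions.

**(A1)** $Z_n\to z^*$ a.s.

**(A2)** $h(z)=H(z-z^*)+O(\varphi(\|z-z^*\|))$ near $z^*$, where $H$ is stable.

**(A3)** $(c_n)\in\mathcal{GS}(-\tau)$ and $(\gamma_n)\in\mathcal{GS}(-\alpha)$, with $0\le2\tau<\alpha\le1$ and $n\gamma_n\to\infty$.

**(A4)** $(\beta_n)\in\mathcal{GS}(-1)$ and $n\beta_n\to b\in(1/2-\tau,\infty)$.

**(A5)** $R_n/a_n\to\rho$ a.s., where $\rho\in\mathbb R^d$ may be zero, $(a_n)\in\mathcal{GS}(-p)$ with $p>0$, and either $a_n=\ell_n$ or $\ell_n=o(a_n)$.

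**(A6)** The $\varepsilon_n$ are square integrable, $\mathbb E_{n-1}\varepsilon_n=0$, and $\mathbb E_{n-1}(\varepsilon_n\varepsilon_n^T)\to\Gamma$ a.s., with $\Gamma$ nonrandom and positive definite. Moreover, one of the following holds.

(i) The modulus is of the first kind, and there is a square integrable variable $\xi\ge0$ such that, a.s., for all large $n$ and all $t$,
$$\mathbb P(\|\varepsilon_n\|>t\,|\,\mathcal F_{n-1})\le\mathbb P(\xi>t).$$

(ii) $\sup_n\mathbb E\|\varepsilon_n\|^m<\infty$ for some $m>2$. If the modulus is of the second kind, then also $(m-1)(\alpha-\tau)>1/2$.

Note that (A4) and (A5) give $p\le1/2-\tau<b$. Let $\Sigma$ solve $H\Sigma+\Sigma H^T+\Gamma=0$, and let $G$ have law $\mathcal N(0,\Sigma)$. For a small fixed $\delta_0>0$, define the smoothed mean field

$$\bar h(s)=\mathbb E\left[h(z^*+sG)\,\mathbf 1_{\{s\|G\|\le\delta_0\}}\right].$$

**(A7)** One of the following holds.

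(C1) $\varphi(s_n)=o(a_n)$. We then put $\kappa=0$.

(C2) Near $z^*$, $h$ is of class $C^1$ and $\|Dh(z)-H\|=O(\omega(\|z-z^*\|))$. Moreover, $\varphi(s_n)=O(a_n)$ and $\bar h(s_n)/a_n\to\kappa\in\mathbb R^d$.

Finally, set

$$\sigma_b^2=\frac{b^2}{2b+2\tau-1},\qquad \mathcal E=\left\{w\in\mathbb R^d:\ w^TH^T\Gamma^{-1}Hw\le\sigma_b^2\right\}.$$

The smallest value of $\sigma_b^2$ is $1-2\tau$, attained at $b=1-2\tau$.

**Theorem 1.** *Assume* (A1)–(A7), *and let* $\mu=\dfrac b{b-p}H^{-1}(\rho+\kappa)$.

1) *If $\ell_n=o(a_n)$, then $(Y_n-z^*)/a_n\to-\mu$ a.s.*

2) *If $a_n=\ell_n$, then almost surely the sequence $((Y_n-z^*)/\ell_n)$ is relatively compact, with limit set $\mathcal E-\mu$.*

**Remark 1.** This contains Theorem 1 of [16]. Take $b=1-2\tau$ and the power modulus given by the exponent in that theorem. The conditions (3) imply $n\gamma_n\to\infty$, $\alpha>2\tau$ and (C1). The condition $m>2/\alpha$ implies $m>2$ and $(m-1)(\alpha-\tau)>1-\alpha/2\ge1/2$. Part 1 of the theorem in [16] corresponds to $a_n=1/v_n$ in the notation used there, and Parts 2 and 3 to $a_n=\ell_n$.

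**Remark 2.** If $t_j>0$ and $\theta_j\in(0,1]$ with $\theta_j\to0$, then

$$\omega(t)=\sup_j\ \theta_j\min(1,t/t_j)\tag{5}$$

is a modulus of the first kind, and $\omega(t_j)\ge\theta_j$. Suppose only that $h(z^*)=0$ and that $h$ is differentiable at $z^*$, with stable Jacobian matrix $H$. Choose $t_j=2^{-j}$, and let $\theta_j$ dominate, for large $j$, the ratio $\|h(z^*+x)-Hx\|/\|x\|$ on $0<\|x\|\le2^{1-j}$. Then (A2) holds with the modulus (5). Since

$$\frac{\varphi(s_n)}{\ell_n}=\omega(s_n)\sqrt{\frac{n\gamma_n}{2L_n}}\tag{6}$$

and $s_n\to0$, condition (C1) is automatic when $n\gamma_n=O(\ln\ln n)$.

These stepsize conditions cannot be weakened, even for Gaussian noise.

**Theorem 2.** *Assume* (A3) *and* (A4). *Fix a stable matrix $H$, let $z^*=0$ and $R_n=0$, and let the $\varepsilon_n$ be i.i.d. $\mathcal N(0,\Gamma)$, independent of $Z_0$, with $\Gamma$ positive definite. Say that $h$ obeys the compact law if almost surely $(Y_n/\ell_n)$ is relatively compact with limit set $\mathcal E$.*

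1) *Let $\omega$ be a modulus. All $h$ satisfying* (A1) *and* (A2) *obey the compact law if and only if $s_n\omega(s_n)=o(\ell_n)$.*

2) *All $h$ satisfying* (A1), *$h(0)=0$ and $Dh(0)=H$ obey the compact law if and only if $n\gamma_n=O(\ln\ln n)$. When this condition fails, there is such an $h$, of class $C^1$, for which $\limsup_n\|Y_n\|/\ell_n=\infty$ a.s.*

The last statement of this section shows the contrast with weak convergence.

**Proposition 1.** *Let $d=1$, $c_n=1$, $\beta_n=1/n$, $R_n=0$ and $Z_0=0$, and let the $\varepsilon_n$ be i.i.d. $\mathcal N(0,1)$. For every stepsize satisfying* (A3) *and $\gamma_n\le1/2$, there is a $C^1$ function $h$, with $h(0)=0$ and $h'(0)=-1$, such that $Z_n\to0$ a.s. and $\sqrt n\,Y_n\to+\infty$ in probability.*

If $n\gamma_n=O(\ln\ln n)$, Theorem 2 shows that the same algorithm has $[-1,1]$ as the limit set of $(Y_n/\ell_n)$.

## 3. Applications to the averaged Robbins–Monro and Kiefer–Wolfowitz algorithms

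When $h$ is of class $C^2$ near $z^*$, we may take $\omega(t)=t\wedge1$. Taylor's formula then gives

$$\bar h(s)=s^2\chi+o(s^2),\qquad \chi=\frac12\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_jh(z^*).\tag{7}$$

### 3.1. Averaged Robbins–Monro algorithm

Let $(\xi_n)$ be i.i.d. and independent of $Z_0$, and consider

$$Z_n=Z_{n-1}+\gamma_nF(Z_{n-1},\xi_n),\qquad \overline Z_n=\frac1n\sum_{k=1}^nZ_k,\qquad h(z)=\mathbb EF(z,\xi_1).$$

We assume the following.

**(H1)** $Z_n\to z^*$ a.s.

**(H2)** $h(z^*)=0$, and $h$ is differentiable at $z^*$ with stable Jacobian matrix $H$.

**(H3)** On a ball around $z^*$, $\|F(z,\xi_1)\|$ is bounded by one square integrable variable. The covariance matrix of $F(z,\xi_1)$ tends to a positive definite $\Gamma$ as $z\to z^*$.

**(H4)** $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $0<\alpha\le1$, and $n\gamma_n\to\infty$.

Assign the difference $F(Z_{n-1},\xi_n)-h(Z_{n-1})$ to $\varepsilon_n$ when $Z_{n-1}$ lies in the ball of (H3), and to $R_n$ otherwise. Then $R_n$ is eventually zero and (A6)(i) holds. Here $\tau=0$, $b=1$, $\ell_n=\sqrt{2L_n/n}$ and $\mathcal E=\{w:w^TH^T\Gamma^{-1}Hw\le1\}$. Theorem 1, with $a_n=\ell_n$ or $a_n=\gamma_n$, together with Remark 2 and (7), gives the following result.

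**Corollary 1.** *Under* (H1)–(H4), *the following statements hold almost surely.*

1) *If $n\gamma_n=O(\ln\ln n)$, then $((\overline Z_n-z^*)/\ell_n)$ is relatively compact with limit set $\mathcal E$.*

2) *If $h$ is $C^2$ near $z^*$ and $\gamma_n/\ell_n\to g\in[0,\infty)$, this sequence is relatively compact with limit set $\mathcal E-2gH^{-1}\chi$.*

3) *If $h$ is $C^2$ near $z^*$ and $\gamma_n/\ell_n\to\infty$, then $(\overline Z_n-z^*)/\gamma_n\to-(1-\alpha)^{-1}H^{-1}\chi$.*

In the smooth case the centered ellipsoid is thus obtained for $\gamma_n=n^{-1/2}$. If $\chi\neq0$, it starts to move at the order $\sqrt{\ln\ln n/n}$.

As an example, take $F(z,\xi)=q-\mathbf 1_{\{\xi\le z\}}$ with $0<q<1$. Assume only that the distribution function of $\xi_1$ equals $q$ at $z^*$ and has a derivative $f^*>0$ there. For $\gamma_n=\ln\ln(n+2)/n$, (H1) follows from Blum's theorem [4]. The limit set for the averaged quantile estimator is then the interval with endpoints $\pm\sqrt{q(1-q)}/f^*$.

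### 3.2. Averaged Kiefer–Wolfowitz algorithm

Let $f:\mathbb R^d\to\mathbb R$ be of class $C^2$ near $z^*$, with $\nabla f(z^*)=0$ and $H=D^2f(z^*)$ negative definite. With $(e_i)$ the canonical basis, the coordinates of the iterate are updated by

$$Z_{n,i}=Z_{n-1,i}+\frac{\gamma_n}{2c_n}\left[f(Z_{n-1}+c_ne_i)-f(Z_{n-1}-c_ne_i)+\xi_{n,i}^+-\xi_{n,i}^-\right].$$

The errors $\xi^\pm_{n,i}$ are i.i.d., independent of $Z_0$, and centered, with variance $\sigma^2\in(0,\infty)$. Assume (A1), (A3) with $\tau>0$, and (A4) with $b=1-2\tau$. Then $h=\nabla f$ near $z^*$, $\Gamma=\sigma^2I/2$, $\Sigma=-\sigma^2H^{-1}/4$, and

$$\mathcal E=\{w:\|Hw\|^2\le(1-2\tau)\sigma^2/2\}.$$

Continuity of $D^2f$ gives $R_n=o(c_n)$. If $f$ is $C^3$ near $z^*$, then $R_n/c_n^2\to\rho_0=\frac16(\partial_i^3f(z^*))_{i\le d}$. Theorem 1 with $a_n=\ell_n$ yields the next result.

**Corollary 2.** *Under these assumptions, in each of the following cases $((Y_n-z^*)/\ell_n)$ is almost surely relatively compact, with the stated limit set.*

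1) *If $n\gamma_n=O(\ln\ln n)$ and $nc_n^4=O(\ln\ln n)$, the limit set is $\mathcal E$.*

2) *If $f$ is $C^3$ near $z^*$, $c_n^2/\ell_n\to u<\infty$ and $\gamma_n/(c_n^2\ell_n)\to g<\infty$, the limit set is $\mathcal E-2H^{-1}(u\rho_0+g\chi)$.*

Part 1 requires no third derivative. In Part 2 the finite difference bias and the curvature bias appear together when $c_n\asymp(L_n/n)^{1/6}$ and $\gamma_n\asymp(L_n/n)^{2/3}$.

## 4. Proofs

The letter $C$ denotes nonrandom constants that may change from line to line. The symbols $o$ and $O$ are understood pathwise, almost surely. We use the standard properties of the classes $\mathcal{GS}$ (see [5, 9]), in particular

$$\sum_{k\le n}g_k\sim\frac{ng_n}{q+1}\qquad\text{for }(g_n)\in\mathcal{GS}(q),\ q>-1.\tag{8}$$

Let $Q_n=\prod_{k\le n}(1-\beta_k)$. We may assume that $\beta_n<1$ for all $n$, because altering finitely many $\beta_n$ changes $Y_n$ only by a constant vector times $Q_n$ for large $n$. We have $(Q_n)\in\mathcal{GS}(-b)$, so $Q_n=o(\ell_n)$. Define

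$$\mathcal A_n(x_k)=Q_n\sum_{k=1}^nQ_k^{-1}\beta_kx_k.$$

Any finite number of terms contributes $O(Q_n)=o(\ell_n)$ to such an average. We will ignore these contributions without further comment.

Put $X_n=Z_n-z^*$ and $r(x)=h(z^*+x)-Hx$. By (1),

$$HX_k=(\gamma_k^{-1}I+H)(X_k-X_{k-1})-c_k^{-1}\varepsilon_k-R_k-r(X_{k-1}).$$

Since $Y_n-z^*=Q_n(Y_0-z^*)+\mathcal A_n(X_k)$, it follows that

$$H(Y_n-z^*)=-M_n-\mathcal A_n(R_k)-B_n+\mathcal R_n,\tag{9}$$

where

$$M_n=\mathcal A_n(c_k^{-1}\varepsilon_k),\qquad B_n=\mathcal A_n(r(X_{k-1})),$$

$$\mathcal R_n=Q_nH(Y_0-z^*)+\mathcal A_n\big((\gamma_k^{-1}I+H)(X_k-X_{k-1})\big).$$

The four lemmas below are stated under (A1)–(A6). Lemma 1 is deterministic, and its part (d) uses only (A3). Call a nonnegative sequence *Cesàro null* if its arithmetic means tend to $0$.

**Lemma 1.**

(a) *If $x_n/a_n\to x$, then $\mathcal A_n(x_k)/a_n\to bx/(b-p)$.*

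(b) *If $y_n=o(n\gamma_na_n)$, then $\mathcal A_n(\gamma_k^{-1}(y_k-y_{k-1}))$ and $\mathcal A_n(y_k-y_{k-1})$ are $o(a_n)$.*

(c) *Let $u_k>0$ satisfy $u_j\asymp u_k$ uniformly for $k\le j\le2k$. Then $u_n=O(\mathcal A_n(u_k))$. If $(x_k)$ is Cesàro null, then $\mathcal A_n(u_kx_k)=o(\mathcal A_n(u_k)+a_n)$.*

(d) *Let $x_n,y_n\ge0$ and $\lambda>0$ satisfy $x_n\le(1-\lambda\gamma_n)x_{n-1}+\gamma_ny_n$ for large $n$. If $(u_n)$ is in some class $\mathcal{GS}(q)$, then $\limsup x_n/u_n\le\lambda^{-1}\limsup y_n/u_n$.*

**Lemma 2.** *Almost surely, $(M_n/\ell_n)$ is relatively compact with limit set $\{w:w^T\Gamma^{-1}w\le\sigma_b^2\}$.*

**Lemma 3.** *Almost surely, $X_n=o(n\gamma_na_n)$. Consequently, by Lemma* 1(b), *$\mathcal R_n=o(a_n)$.*

**Lemma 4.** *Let $\bar\varphi_n=\mathcal A_n(\varphi(s_k))$ and $\Phi_n=\mathcal A_n(\varphi(\|X_{k-1}\|))$. Then*

$$\Phi_n=O(\bar\varphi_n)+o(a_n)\quad\text{a.s.}\tag{10}$$

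*Moreover, if $\psi:\mathbb R^d\to\mathbb R$ is $C^1$ and $\|\nabla\psi(x)\|\le C\omega(\|x\|)$ for all $x$, then*

$$\mathcal A_n(\psi(X_{k-1}))=\mathcal A_n(\mathbb E\psi(s_kG))+o(a_n+\bar\varphi_n)\quad\text{a.s.}\tag{11}$$

One admissible test function is $\psi_0(x)=\int_0^{\|x\|}\omega(t)\,dt$. By (4),

$$2^{-\eta}\varphi(\|x\|)\le\psi_0(x)\le\varphi(\|x\|),\qquad C^{-1}\varphi(s)\le\mathbb E\psi_0(sG)\le C\varphi(s).\tag{12}$$

We also fix the Euclidean norm $|x|_*=(x^TPx)^{1/2}$, where $H^TP+PH=-I$. For some $\lambda>0$ and all small $\gamma>0$,

$$|(I+\gamma H)x|_*\le(1-2\lambda\gamma)|x|_*.\tag{13}$$

### 4.1. Proof of Theorem 1

Under (C1), Lemma 1(a) gives $\bar\varphi_n=o(a_n)$. By (A1) and (A2), $B_n=O(\Phi_n)+o(a_n)$, which is $o(a_n)$ by (10).

Under (C2), we have $\bar\varphi_n=O(a_n)$. Multiply $r$ by a smooth cutoff function that equals $1$ near $0$ and has small support, and call the product $\tilde r$. The coordinates of $\tilde r$ are admissible in (11), and $\tilde r(X_k)=r(X_k)$ for large $k$. By the symmetry of $G$,

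$$\mathbb E\tilde r(s_kG)-\bar h(s_k)=O\big(e^{-1/(Cs_k^2)}\big).$$

This is $o(a_k)$, because $(s_k)$ has negative index. So (11) and Lemma 1(a) give $B_n/a_n\to b\kappa/(b-p)$.

In both cases, (9), Lemma 1(a) and Lemma 3 yield

$$Y_n-z^*=-H^{-1}M_n-a_n\mu+o(a_n)\quad\text{a.s.}$$

Both parts of the theorem now follow from Lemma 2. $\square$

### 4.2. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Gaussian noise satisfies (A6)(ii) for every modulus. The two sufficiency statements therefore follow from Theorem 1, with $a_n=\ell_n$, and Remark 2.

For necessity, fix a modulus $\omega$, a unit vector $e$ and a number $K\ge1$. Put

$$h(z)=Hz+e\int_0^{\|z\|}\min(K\omega(t),\delta)\,dt,$$

where $\delta>0$ is so small that $|h(z)-Hz|_*\le\lambda|z|_*$ for all $z$. This function is $C^1$ and satisfies (A2). Near $0$ we have $r=K\psi_0e$.

We check (A1). Let $(Z_n^0)$ be the algorithm with mean field $z\mapsto Hz$ and the same noise, started at $0$. By (13), for large $n$,

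$$\mathbb E|Z_n^0|_*^2\le(1-2\lambda\gamma_n)\mathbb E|Z_{n-1}^0|_*^2+C\gamma_ns_n^2.$$

Lemma 1(d) gives $\mathbb E|Z_n^0|_*^2=O(s_n^2)$. The $Z_n^0$ are thus centered Gaussian vectors with polynomially small variances, and $Z_n^0\to0$ a.s. by the Borel–Cantelli lemma. Next, for large $n$,

$$|Z_n-Z_n^0|_*\le(1-\lambda\gamma_n)|Z_{n-1}-Z^0_{n-1}|_*+\lambda\gamma_n|Z_{n-1}^0|_*.\tag{14}$$

Hence $Z_n\to0$ a.s., again by Lemma 1(d).

Take $a_n=\ell_n$. By (11), (12) and Lemma 1(c),

$$e^TB_n\ge C^{-1}K\varphi(s_n)-o(\ell_n),$$

where $C$ does not depend on $K$. From (9) and Lemmas 2 and 3 we obtain

$$\limsup_n\frac{\|HY_n\|}{\ell_n}\ge C^{-1}K\limsup_n\frac{\varphi(s_n)}{\ell_n}-C\quad\text{a.s.}\tag{15}$$

If $\varphi(s_n)\neq o(\ell_n)$, a large $K$ makes (15) incompatible with the compact law. This proves Part 1.

If $n\gamma_n\ne O(\ln\ln n)$, choose $n_j\to\infty$ such that $\theta_j=(L_{n_j}/(n_j\gamma_{n_j}))^{1/4}$ is at most $1$ and tends to $0$. Use the modulus (5) with $t_j=s_{n_j}$. By (6), $\varphi(s_{n_j})/\ell_{n_j}\ge1/(\sqrt2\,\theta_j)\to\infty$. The right side of (15) is then infinite, which proves Part 2. $\square$

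*Proof of Proposition 1.* Use (5) with $t_n=s_n$ and $\theta_n=1\wedge(n\gamma_n)^{-1/4}$, so that $\sqrt n\,\varphi(s_n)\to\infty$. Take $h(z)=-z+\psi_0(z)/2$, for which $-3/2\le h'\le-1/2$. Inequality (14) holds with the absolute value and $\lambda=1/2$, so $Z_n\to0$ a.s.

Since $\psi_0\ge0$, induction gives $Z_n\ge Z_n^0$. The variance $v_n$ of $Z_n^0$ satisfies $v_n=(1-\gamma_n)^2v_{n-1}+\gamma_n^2$, whence $v_n\sim\gamma_n/2$. Therefore $\mathbb E\psi_0(Z_{n-1})\ge\varphi(s_n)/C$ for large $n$. Now $\mathbb EZ_n\ge0$ and

$$\sqrt n\,\mathbb EZ_n=(1-\gamma_n+o(\gamma_n))\sqrt{n-1}\,\mathbb EZ_{n-1}+\tfrac12\gamma_n\sqrt n\,\mathbb E\psi_0(Z_{n-1}).$$

It follows that $\sqrt n\,\mathbb EZ_n\to\infty$, and hence that $\sqrt n\,\mathbb EY_n\to\infty$.

On the other hand, $\gamma_{i-1}/\gamma_i=1+o(\gamma_i)$. So, for $j\ge k$,

$$0\le\frac{\partial Z_j}{\partial\varepsilon_k}\le\gamma_k\prod_{i=k+1}^j\Big(1-\frac{\gamma_i}2\Big)\le C\gamma_j\prod_{i=k+1}^j\Big(1-\frac{\gamma_i}4\Big).$$

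The sum of the last expression over $j\ge k$ is bounded uniformly in $k$. By the Gaussian Poincaré inequality, the variance of $\sqrt n\,Y_n$ is bounded. Chebyshev's inequality concludes the proof. $\square$

### 4.3. Proof of Lemma 1

Part (a) follows from (8) and Toeplitz's lemma.

For (b), put $g_k=\beta_k/(Q_k\gamma_k)$. Since $g_{k+1}-g_k=O(g_k/k)$, summation by parts gives

$$Q_n\sum_{k\le n}g_k(y_k-y_{k-1})=O\left(Q_n+\frac{\|y_n\|}{n\gamma_n}+\mathcal A_n\Big(\frac{\|y_k\|}{k\gamma_k}\Big)\right),$$

which is $o(a_n)$ by (a). The second sum is treated in the same way, with $g_k=\beta_k/Q_k$.

For (c), the sequence $g_k=u_k\beta_k/Q_k$ has the same doubling property as $(u_k)$. Keeping only the terms with $n/2\le k\le n$ proves the first claim. For the second, note that as $i\to\infty$,

$$\sum_{2^i\le k<2^{i+1}}g_kx_k=o(2^ig_{2^i})=o\Big(\sum_{2^{i-1}\le k<2^i}g_k\Big).$$

Sum over the $i$ with $2^i\le n$, multiply by $Q_n$, and use $Q_n=o(a_n)$.

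For (d), we have $u_{n-1}/u_n=1+O(1/n)=1+o(\gamma_n)$. Thus, for any $\lambda'\in(0,\lambda)$ and large $n$,

$$\frac{x_n}{u_n}\le(1-\lambda'\gamma_n)\frac{x_{n-1}}{u_{n-1}}+\gamma_n\frac{y_n}{u_n}.$$

Since $\sum\gamma_n=\infty$, the claim follows. $\square$

### 4.4. Proof of Lemma 2

We first record two almost sure consequences of (A6). The first is that

$$\mathbb E_{k-1}\big[\|\varepsilon_k\|^2\mathbf 1_{\{\|\varepsilon_k\|>k^\delta\}}\big]\ \text{ is Cesàro null for every }\delta>0.\tag{16}$$

Under (A6)(i) this sequence tends to $0$. Under (A6)(ii) its expectation is $O(k^{-\delta(m-2)})$. The series of its terms divided by $k$ then converges a.s., and Kronecker's lemma applies.

The second is that there are nonrandom numbers $t_k=o(\sqrt{k/L_k})$, with $t_k\ge k^{1/3}$ for large $k$, such that

$$\sum_k(kL_k)^{-1/2}\,\mathbb E_{k-1}\big[\|\varepsilon_k\|\mathbf 1_{\{\|\varepsilon_k\|>t_k\}}\big]<\infty.\tag{17}$$

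Under (A6)(ii), take $t_k=\sqrt k/\ln(k+1)$ and compute the expectation of the series. Under (A6)(i), we use the Hartman–Wintner truncation, as in de Acosta [1]. The bound $\sum_{k\le n}(kL_k)^{-1/2}\le C\sqrt{n/L_n}$ gives, for every integer $j\ge1$,

$$\sum_k(kL_k)^{-1/2}\,\mathbb E\big[\xi\mathbf 1_{\{\xi>j^{-1}\sqrt{k/L_k}\}}\big]\le Cj\,\mathbb E\xi^2.$$

Choose increasing integers $k_j$ such that the tail of the $j$th series from $k_j$ onwards is at most $2^{-j}$. Then set $t_k=\max(k^{1/3},j^{-1}\sqrt{k/L_k})$ for $k_j\le k<k_{j+1}$.

We will apply the following theorem of Stout [22]. Let $(d_k)$ be square integrable real martingale differences with $V_n=\sum_{k\le n}\mathbb E_{k-1}d_k^2\to\infty$ a.s. Suppose that $|d_n|\le K_n\sqrt{V_n/\ln\ln(V_n\vee16)}$, where $K_n$ is $\mathcal F_{n-1}$-measurable and $K_n\to0$ a.s. Then $\limsup_n\sum_{k\le n}d_k/\sqrt{2V_n\ln\ln V_n}=1$ a.s.

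**Lemma 5.** *Assume* (A6). *Let $(\zeta_k)$ be real martingale differences such that*

$$|\zeta_k|\le C(\|\varepsilon_k\|+\mathbb E_{k-1}\|\varepsilon_k\|),\qquad \frac1n\sum_{k\le n}\mathbb E_{k-1}\zeta_k^2\to\sigma^2\ \text{ a.s.},$$

*where $\sigma\ge0$ is nonrandom. If $(g_n)\in\mathcal{GS}(q)$ with $q>-1/2$, then, for both signs,*

$$\limsup_n\frac{\pm\sum_{k\le n}g_k\zeta_k}{g_n\sqrt{2nL_n}}=\frac\sigma{\sqrt{2q+1}}\quad\text{a.s.}$$

*Proof.* Suppose first that $\sigma>0$. Let $I_k=\mathbf 1_{\{\|\varepsilon_k\|>t_k\}}$ and

$$\zeta_k'=\zeta_k(1-I_k)-\mathbb E_{k-1}[\zeta_k(1-I_k)].$$

The sequence $\mathbb E_{k-1}\|\varepsilon_k\|$ is a.s. bounded, so $|\zeta_k|I_k\le2C\|\varepsilon_k\|I_k$ for large $k$. A series of nonnegative adapted variables converges a.s. on the event where the series of their conditional means converges. Hence (17) implies $\sum_k|\zeta_k-\zeta_k'|/\sqrt{kL_k}<\infty$. By Kronecker's lemma,

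$$\sum_{k\le n}g_k(\zeta_k-\zeta'_k)=o\big(g_n\sqrt{nL_n}\big).$$

Moreover,

$$0\le\mathbb E_{k-1}\zeta_k^2-\mathbb E_{k-1}\zeta_k'^2\le2\,\mathbb E_{k-1}(\zeta_k^2I_k),$$

and the last sequence is Cesàro null by (16). Summation by parts and (8) give

$$V_n=\sum_{k\le n}g_k^2\,\mathbb E_{k-1}\zeta_k'^2\sim\frac{\sigma^2ng_n^2}{2q+1},\qquad\ln\ln V_n\sim L_n.$$

Finally, $|g_n\zeta_n'|\le2Cg_n(t_n+\mathbb E_{n-1}\|\varepsilon_n\|)$. This bound is predictable and is $o(\sqrt{V_n/L_n})$. Stout's theorem applies to $\pm g_k\zeta_k'$ and gives the result.

If $\sigma=0$, let $\varepsilon_{k,1}$ be the first coordinate of $\varepsilon_k$, and let $\delta>0$. The case just proved applies to $\zeta_k+\delta\varepsilon_{k,1}$ and to $\delta\varepsilon_{k,1}$, both with limiting variance $\delta^2\Gamma_{11}$. The upper limits for $\pm\zeta_k$ are therefore at most $2\delta\sqrt{\Gamma_{11}/(2q+1)}$. Let $\delta\to0$. $\square$

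The weights $g_k=\beta_k/(Q_kc_k)$ belong to $\mathcal{GS}(b+\tau-1)$, and $Q_ng_n\sqrt{2nL_n}\sim b\ell_n$. Lemma 5 therefore gives, for each $u\in\mathbb R^d$,

$$\limsup_n\frac{u^TM_n}{\ell_n}=\sigma_b\sqrt{u^T\Gamma u}\quad\text{a.s.}\tag{18}$$

To pass to the limit set we add one dimension, a device due to Finkelstein [8] and also used in [14, 16]. Append to $(\varepsilon_k)$ a coordinate made of i.i.d. symmetric signs, independent of everything else. Assumption (A6) still holds, with $\tilde\Gamma=\operatorname{diag}(\Gamma,1)$. Let $\tilde M_n$ be the corresponding average, and put $W_n=\sigma_b^{-1}\tilde\Gamma^{-1/2}\tilde M_n/\ell_n$.

Apply (18) to a countable dense set of directions containing the coordinate directions and their opposites. Almost surely, $(W_n)$ is bounded and $\limsup_nu^TW_n=1$ for every unit vector $u\in\mathbb R^{d+1}$. Its limit set is thus contained in the unit ball and contains the unit sphere. Projecting on the first $d$ coordinates shows that the limit set of $\sigma_b^{-1}\Gamma^{-1/2}M_n/\ell_n$ is the whole unit ball of $\mathbb R^d$. $\square$

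### 4.5. Proof of Lemma 3

Fix an integer $q\ge1$, and set

$$T_n=\frac{\gamma_n}{c_nn^q}\sum_{k\le n}k^q\varepsilon_k.$$

Lemma 5, applied to each coordinate, gives

$$\limsup_n\frac{\|T_n\|}{n\gamma_n\ell_n}\le\sqrt{\frac{\operatorname{tr}\Gamma}{2q+1}}.\tag{19}$$

Since $1/n=o(\gamma_n)$, we have $T_n=(1+o(\gamma_n))T_{n-1}+\gamma_nc_n^{-1}\varepsilon_n$. The noise therefore cancels in $\Delta_n=X_n-T_n$:

$$\Delta_n=(I+\gamma_nH)\Delta_{n-1}+\gamma_n\big[HT_{n-1}+r(X_{n-1})+R_n+o(\|T_{n-1}\|)\big].$$

By (A1) and (A2), $r(X_{n-1})=o(\|\Delta_{n-1}\|+\|T_{n-1}\|)$. Using (13), we get for large $n$

$$|\Delta_n|_*\le(1-\lambda\gamma_n)|\Delta_{n-1}|_*+C\gamma_n(\|T_{n-1}\|+\|R_n\|),$$

where $C$ does not depend on $q$. Now $R_n=o(n\gamma_na_n)$, and $\ell_n\le a_n$ for large $n$. Lemma 1(d) and (19) give

$$\limsup_n\frac{\|X_n\|}{n\gamma_na_n}\le\frac C{\sqrt q}.$$

It remains to let $q\to\infty$. $\square$

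### 4.6. Proof of Lemma 4

**Step 1: the Poisson equation.** Let $N$ be a standard Gaussian vector. For $s,t>0$ define

$$\Sigma_t=\int_0^te^{uH}\Gamma e^{uH^T}du,\qquad P_t^s\psi(x)=\mathbb E\psi\big(e^{tH}x+s\Sigma_t^{1/2}N\big).$$

This is the Ornstein–Uhlenbeck semigroup with invariant law that of $sG$. Its generator is

$$\mathcal L_sU(x)=\langle Hx,\nabla U(x)\rangle+\frac{s^2}2\operatorname{tr}\big(\Gamma D^2U(x)\big).$$

For some $\lambda_0>0$ we have $\|e^{tH}\|\le Ce^{-\lambda_0t}$. Also $\|\Sigma_t\|\le C$ and $\|\Sigma_t^{-1/2}\|\le C(t\wedge1)^{-1/2}$.

Write $\hat\omega=\omega(\|x\|+s)$. In the formula

$$\nabla P_t^s\psi(x)=e^{tH^T}\,\mathbb E\nabla\psi\big(e^{tH}x+s\Sigma_t^{1/2}N\big),$$

the integrand has norm at most $C(1+\|N\|)^{\eta-1}\hat\omega$, by (4). We take all further derivatives, in $x$ or in $s$, on the Gaussian density. This gives

$$\|D^jP_t^s\psi(x)\|\le\frac{Ce^{-\lambda_0t}\,\hat\omega}{(s\sqrt{t\wedge1})^{j-1}}\quad(j=1,2,3),\qquad\|\partial_s\nabla P_t^s\psi(x)\|\le\frac{Ce^{-\lambda_0t}\,\hat\omega}s.\tag{20}$$

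Consequently the function

$$U_s(x)=\int_0^\infty\big[P_t^s\psi(0)-P_t^s\psi(x)\big]\,dt$$

is well defined and of class $C^2$. Integrating the identity $\partial_tP_t^s\psi=\mathcal L_sP_t^s\psi$ over $t$, we obtain

$$\mathcal L_sU_s(x)=\psi(x)-\mathbb E\psi(sG).\tag{21}$$

From (20), $U_s(0)=0$ and $\omega\le1$, we deduce

$$\|\nabla U_s(x)\|\le C\hat\omega,\quad\|D^2U_s(x)\|\le\frac{C\hat\omega}s,\quad|U_s(x)|+s|\partial_sU_s(x)|\le C\|x\|.\tag{22}$$

For $\|y\|\le s$, the difference $D^2P_t^s\psi(x+y)-D^2P_t^s\psi(x)$ can be bounded by (20) with either $j=2$ or $j=3$. The geometric mean of the two bounds has the integrable singularity $(t\wedge1)^{-3/4}$. Hence

$$\|D^2U_s(x+y)-D^2U_s(x)\|\le\frac{C\hat\omega}s\Big(\frac{\|y\|}s\Big)^{1/2}\qquad(\|y\|\le s).\tag{23}$$

**Step 2: one iteration.** In this step $\gamma=\gamma_k$, $s=s_k$, $U=U_{s_k}$, and

$$x=X_{k-1},\qquad x'=x+\gamma Hx,\qquad y=\gamma c_k^{-1}\varepsilon_k=s\sqrt\gamma\,\varepsilon_k.$$

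Thus $X_k=x'+y+\gamma(r(x)+R_k)$. The estimates below are for large $k$. We will use the following consequence of (4):

$$(\|x\|+s)\hat\omega\le C(\varphi(\|x\|)+\varphi(s)).\tag{24}$$

Since $\gamma/s=c_k\sqrt{\gamma_k}\to0$ and $x\to0$, we have $\|x'-x\|=o(s)$. By (22) and (23),

$$U(x')-U(x)=\gamma\langle Hx,\nabla U(x)\rangle+o(\gamma\|x\|\hat\omega),\qquad D^2U(x')=D^2U(x)+o(\hat\omega/s).\tag{25}$$

The points $X_k$ and $x'+y=X_k-\gamma(r(x)+R_k)$ both tend to $0$, and so does $s$. The gradient of $U$ therefore tends to $0$ uniformly on the segment joining them, and

$$U(X_k)-U(x'+y)=o(\gamma)\big(\varphi(\|x\|)+a_k\big).\tag{26}$$

Next consider the Taylor remainder

$$\Theta=U(x'+y)-U(x')-\langle\nabla U(x'),y\rangle-\tfrac12y^TD^2U(x')y.$$

If $\|\varepsilon_k\|\le\gamma^{-1/4}$, then $\|y\|\le s\gamma^{1/4}$, and (23) gives $|\Theta|\le C\gamma^{9/8}s\hat\omega\|\varepsilon_k\|^2$. For any value of $\varepsilon_k$, (22) gives

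$$|\Theta|\le C\gamma s\hat\omega\|\varepsilon_k\|^2+C\varphi(\|y\|)\mathbf 1_{\{\|y\|>s\}}.$$

Indeed, when $\|y\|\le\|x\|+s$ we use the bound on $D^2U$ along the segment. Otherwise we estimate the first three terms of $\Theta$ by the bound on $\nabla U$, and the last one by the bound on $D^2U(x')$.

Put

$$\Lambda_k=\mathbb E_{k-1}\big[\|\varepsilon_k\|^2\mathbf 1_{\{\|\varepsilon_k\|>\gamma^{-1/4}\}}\big],\qquad J_k=\gamma^{-1}\mathbb E_{k-1}\big[\varphi(\|y\|)\mathbf 1_{\{\|y\|>s\}}\big].$$

The sequence $(\Lambda_k)$ is a.s. bounded. It is Cesàro null by (16), since $\alpha>0$. The bounds on $\Theta$, (25) and (A6) show that

$$\mathbb E_{k-1}[U(x'+y)-U(x')]=\gamma\Big[\frac{s^2}2\operatorname{tr}\big(\Gamma D^2U(x)\big)+o(s\hat\omega)+O(s\hat\omega\Lambda_k+J_k)\Big].\tag{27}$$

Finally, define the martingale difference

$$\zeta_k=\frac{c_k}{\gamma}\Big(U(x'+y)-U(x')-\mathbb E_{k-1}[U(x'+y)-U(x')]\Big).$$

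Combining (21) with (24)–(27), we obtain

$$\psi(X_{k-1})-\mathbb E\psi(s_kG)=\frac{U_{s_k}(X_k)-U_{s_k}(X_{k-1})}{\gamma_k}-\frac{\zeta_k}{c_k}+\mathsf e_k,\tag{28}$$

where

$$|\mathsf e_k|\le o(1)\big(a_k+\varphi(s_k)+\varphi(\|X_{k-1}\|)\big)+C(s\hat\omega\Lambda_k+J_k).\tag{29}$$

**Step 3: averaging (28).** We treat the terms on the right in turn.

*The first term.* By (22) and Lemma 3, $U_{s_k}(X_k)=o(k\gamma_ka_k)$. Since $s_k-s_{k-1}=O(s_k/k)$, we also have

$$|U_{s_k}(X_{k-1})-U_{s_{k-1}}(X_{k-1})|\le C\|X_{k-1}\|/k=o(\gamma_ka_k).$$

Parts (a) and (b) of Lemma 1 show that the average of the first term is $o(a_n)$.

*The martingale term.* The functions $U_s$ have a common nonrandom Lipschitz constant, so $|\zeta_k|\le C(\|\varepsilon_k\|+\mathbb E_{k-1}\|\varepsilon_k\|)$. Splitting again at $\|\varepsilon_k\|=\gamma^{-1/4}$ and using (22), we get

$$\mathbb E_{k-1}\zeta_k^2\le C\,\omega(\|x'\|+2s)^2\,\mathbb E_{k-1}\|\varepsilon_k\|^2+C\Lambda_k.$$

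This sequence is Cesàro null. Lemma 5 with $\sigma=0$ gives $\mathcal A_n(\zeta_k/c_k)=o(\ell_n)$.

*The term $s\hat\omega\Lambda_k$.* For $K\ge1$, distinguish the cases $\|x\|\le Ks$ and $\|x\|>Ks$. By (4),

$$s\hat\omega\le(K+1)^{\eta-1}\varphi(s)+2^{\eta-1}K^{-1}\varphi(\|x\|).$$

Multiply by $\Lambda_k$. Apply Lemma 1(c) to the first summand, and use the boundedness of $(\Lambda_k)$ for the second. Since $K$ is arbitrary, the average of $s\hat\omega\Lambda_k$ is $o(a_n+\bar\varphi_n+\Phi_n)$.

*The term $J_k$.* If $\omega$ is of the first kind, then on $\{\|y\|>s\}$ we have $\varphi(\|y\|)\le\gamma\varphi(s)\|\varepsilon_k\|^2$ and $\|\varepsilon_k\|>\gamma^{-1/2}$. Thus $J_k\le\varphi(s_k)\Lambda_k$ for large $k$.

If $\omega$ is of the second kind, put $\nu=\min(m,\eta)>2$. Then $\varphi(t)\le t^\nu$ for all $t\ge0$, so

$$J_k\le\gamma_k^{-1}(\gamma_k/c_k)^\nu\,\mathbb E_{k-1}\|\varepsilon_k\|^\nu.$$

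For large $k$, the nonrandom factor equals $\varphi(s_k)\gamma_k^{\eta/2-1}$ if $\nu=\eta$. It equals $c_k^{-1}(\gamma_k/c_k)^{m-1}$ if $\nu=m$. Since $(m-1)(\alpha-\tau)>1/2$, in both cases it is at most $k^{-\delta}(\varphi(s_k)+a_k)$ for some $\delta>0$. The sequence $k^{-\delta}\mathbb E_{k-1}\|\varepsilon_k\|^\nu$ is Cesàro null by Kronecker's lemma, because $\sum_kk^{-1-\delta}\mathbb E\|\varepsilon_k\|^\nu<\infty$.

For both kinds of modulus, Lemma 1(c) gives $\mathcal A_n(J_k)=o(a_n+\bar\varphi_n)$.

The remaining part of (29) has average $o(a_n+\bar\varphi_n+\Phi_n)$. Altogether,

$$\mathcal A_n(\psi(X_{k-1}))=\mathcal A_n(\mathbb E\psi(s_kG))+o(a_n+\bar\varphi_n+\Phi_n)\quad\text{a.s.}\tag{30}$$

**Step 4: conclusion.** Take $\psi=\psi_0$ in (30). By (12),

$$2^{-\eta}\Phi_n\le C\bar\varphi_n+o(a_n+\bar\varphi_n+\Phi_n).$$

Absorbing the term $o(\Phi_n)$ into the left side proves (10). Inserting (10) into (30) proves (11). $\square$

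## REFERENCES

[1] A. de Acosta. A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.* **11** (1983), 270–276.

[2] A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields* **84** (1990), 297–322.

[3] D. Belomestny, A. Naumov, S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155 (2026).

[4] J. R. Blum. Approximation methods which converge with probability one. *Ann. Math. Statist.* **25** (1954), 382–386.

[5] R. Bojanic, E. Seneta. A unified theory of regularly varying sequences. *Math. Z.* **134** (1973), 91–106.

[6] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* **48** (2020), 1348–1382.

[7] J. Dippon, J. Renz. Weighted means in stochastic approximation of minima. *SIAM J. Control Optim.* **35** (1997), 1811–1827.

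[8] H. Finkelstein. The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42** (1971), 607–615.

[9] J. Galambos, E. Seneta. Regularly varying sequences. *Proc. Amer. Math. Soc.* **41** (1973), 110–116.

[10] V. F. Gaposhkin, T. P. Krasulina. On the law of the iterated logarithm in stochastic approximation processes. *Theory Probab. Appl.* **19** (1974), 844–850.

[11] J. Kiefer, J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** (1952), 462–466.

[12] D. Lamberton, G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* **8** (2002), 367–405.

[13] C. K. Lauand, S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834 (2024).

[14] A. Mokkadem, M. Pelletier. The compact law of the iterated logarithm for multivariate stochastic approximation algorithms. *Stoch. Anal. Appl.* **23** (2005), 181–203.

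[15] A. Mokkadem, M. Pelletier. A generalization of the averaging procedure: the use of two-time-scale algorithms. *SIAM J. Control Optim.* **49** (2011), 1523–1543.

[16] A. Mokkadem, M. Pelletier. Multivariate compact law of the iterated logarithm for averaged stochastic approximation algorithms. *Serdica Math. J.* **46** (2020), 335–356.

[17] A. Pechtl. Arithmetic means and invariance principles in stochastic approximation. *J. Theor. Probab.* **6** (1993), 153–173.

[18] M. Pelletier. Asymptotic almost sure efficiency of averaged stochastic algorithms. *SIAM J. Control Optim.* **39** (2000), 49–72.

[19] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** (1992), 838–855.

[20] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.* **22** (1951), 400–407.

[21] D. Ruppert. Stochastic approximation. In: *Handbook of Sequential Analysis*. New York, Dekker, 1991, 503–529.

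[22] W. F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **15** (1970), 279–290.

[23] C. Xie, K. Jin, J. Liang, Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057 (2024).

[24] *Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize.* arXiv:2407.10955 (2024).
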